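# LEARNING DFA FROM CORRECTIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper deals with learning deterministic finite automata (DFA) from correction and equivalence queries. Becerra-Bonache, Bibire and Dediu proved that a closed and consistent table of corrections defines the unique smallest automaton reproducing those corrections. We give a short proof of their theorem. Each table entry is read as a list of membership answers, one for every string up to the correction. A single induction shows that the automaton gives all these answers. No separate arguments are needed for dead states, for the acceptance of a correction, or for its minimality. Polynomial-time learnability follows.

Keywords: query learning, learning DFA, correction query, equivalence query, observation table

## 1. Introduction

Query learning is one of the standard models of Grammatical Inference. Its basic positive result is Angluin's algorithm $L^*$ [1], which identifies a regular language in polynomial time from membership and equivalence queries. Rivest and Schapire [8] improved its treatment of counterexamples. Van Heerdt, Sammartino and Silva [5] gave a categorical correctness proof, and Mascherbauer and Aichernig [6] verified an implementation in Lean.

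Becerra-Bonache, Bibire and Dediu [2] replaced membership queries by *correction queries*, in which the teacher returns the least string that completes the query to a word of the language. Their algorithm, LCA, was studied further in [3], Mitrana and Tîrnăucă [7] sharpened its query bounds, and the model was carried over to trees in [9].

The main theorem of [2] says that the automaton built from a closed and consistent table agrees with the table and is the unique smallest automaton to do so. The difficulty lies in the agreement. Angluin's induction, applied with corrections as labels, shows that the automaton reaches states with the right labels. One must still prove that each label is the least string accepted from its state. In [2] this takes a case analysis, a chain of representatives along the correction, and two passes over that chain.

We avoid this second stage by choosing a different statement for the induction: *the automaton and the language agree on every continuation that does not exceed the recorded correction.* This choice is our contribution. The induction step, which replaces a string by one with the same row and then reads a letter, comes from [1] and also underlies the counterexample analysis of [8]. The counting arguments for uniqueness and termination are Angluin's as well. We prove everything we use.

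Section 2 fixes the notation and states two remarks, whose proofs are in the Annex. Section 3 proves the theorem and derives the guarantees for LCA. Section 4 traces the induction on an example and compares it with the original proof, and Section 5 concludes.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Fix a total order $\preceq$ on $\Sigma^*$ in which $\lambda$ is least and $u\prec v$ implies $a\cdot u\prec a\cdot v$ for all $a\in\Sigma$. Both usual meanings of "lexicographic order" qualify: the dictionary order, and the order that compares lengths first. We add a symbol $\varphi\notin\Sigma^*$ and place it *above all strings*. The letter $t$ always denotes a string, never $\varphi$.

Let $L\subseteq\Sigma^*$ be the target language. The *correction* $C(w)$ of a string $w$ is the least $t$ with $w\cdot t\in L$, or $\varphi$ if there is no such $t$. Thus $C(w)=\lambda$ exactly when $w\in L$. As in [2], the definition presupposes that these minima exist, which is automatic when lengths are compared first.

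**Remark 1** If $t\preceq C(w)$, then $w\cdot t\in L$ if and only if $t=C(w)$.

**Remark 2** If $a\in\Sigma$ and $a\cdot t\preceq C(w)$, then $t\preceq C(w\cdot a)$.

The second remark is an inequality version of Remark 1 of [2].

A DFA is written $(Q,\Sigma,\delta,q_0,F)$. The transition function may be partial and is extended to strings as usual. The DFA is *complete* if $\delta$ is total. A string $t$ is *accepted from* $q$ if $\delta(q,t)$ is defined and belongs to $F$. We say that $q$ *has correction* $c\in\Sigma^*\cup\{\varphi\}$ if

$$\text{for every } t\preceq c:\qquad t \text{ is accepted from } q\iff t=c. \tag{1}$$

For a string $c$, this says that $c$ is the least string accepted from $q$. For $c=\varphi$, it says that nothing is accepted from $q$. Hence a state has at most one correction, and it is final exactly when it has correction $\lambda$.

The learner may ask two kinds of questions.

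- A *correction query* (CQ) submits a string $w$ and receives $C(w)$.
- An *equivalence query* (EQ) submits a DFA $A$. It receives YES if $L(A)=L$, and otherwise a *counterexample*, a string belonging to exactly one of $L(A)$ and $L$.

## 3. Learning with Correction Algorithm (LCA)

We first prove the theorem about tables and then apply it to the learner. The tables and the algorithm are those of [2].

### 3.1. Observation Tables

An *observation table* $(S,E,C)$ is given by a finite prefix-closed set $S$ and a finite suffix-closed set $E$, both containing $\lambda$. For $s\in S\cup S\Sigma$, the function $row(s)$ on $E$ is defined by $row(s)(e)=C(s\cdot e)$. We put $rows(S)=\{row(s)\mid s\in S\}$.

*Closed, consistent observation tables.* The table is *closed* if $row(s)\in rows(S)$ for all $s\in S\Sigma$. It is *consistent* if, for $s_1,s_2\in S$ and $a\in\Sigma$, the equality $row(s_1)=row(s_2)$ implies $row(s_1\cdot a)=row(s_2\cdot a)$. A table with both properties defines a complete DFA $A(S,E,C)=(Q,\Sigma,\delta,q_0,F)$ by

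$$Q=rows(S),\qquad q_0=row(\lambda),\qquad F=\{q\in Q\mid q(\lambda)=\lambda\},$$

$$\delta(row(s),a)=row(s\cdot a)\qquad(s\in S,\ a\in\Sigma).$$

Consistency makes the last value independent of the choice of $s$, and closedness puts it in $Q$. All proper prefixes of a string in $S\cup S\Sigma$ lie in $S$, so reading it letter by letter gives

$$\delta(q_0,s)=row(s)\qquad(s\in S\cup S\Sigma). \tag{2}$$

A DFA $(Q',\Sigma,\delta',q_0',F')$ is *consistent with $C$* if, for all $s\in S\cup S\Sigma$ and $e\in E$, the state $\delta'(q_0',s\cdot e)$ exists and has correction $C(s\cdot e)$. This is the notion spelled out in Lemma 3 of [2], with its two clauses, for $\varphi$ and for strings, combined in (1).

**Theorem 1** *Let $(S,E,C)$ be a closed and consistent observation table. Then $A(S,E,C)$ is consistent with $C$. Every DFA consistent with $C$ either has more states than $A(S,E,C)$ or is isomorphic, and hence equivalent, to it.*

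We use one lemma for each assertion. In both, the table is closed and consistent.

**Lemma 2** *If $s\in S\cup S\Sigma$, $e\in E$ and $t\preceq C(s\cdot e)$, then*

$$\delta(row(s),e\cdot t)\in F\iff s\cdot e\cdot t\in L. \tag{3}$$

*Proof.* We use induction on $|e\cdot t|$. The hypothesis says that $t\preceq row(s)(e)$, and by Remark 1 the right side of (3) says that $t=row(s)(e)$. So the hypothesis and both sides depend on $s$ only through $row(s)$. Since the table is closed, we may assume $s\in S$.

If $e\cdot t=\lambda$, both sides say that $C(s)=\lambda$. Otherwise, move the first letter $a$ of $e\cdot t$ to the end of $s$. Neither side of (3) changes, because $\delta(row(s),a)=row(s\cdot a)$. The induction hypothesis applies to the resulting triple:

- if $e=a\cdot e'$, it is $(s\cdot a,e',t)$, where $e'\in E$ and $t\preceq C(s\cdot a\cdot e')$;
- if $e=\lambda$ and $t=a\cdot t'$, it is $(s\cdot a,\lambda,t')$, where $t'\preceq C(s\cdot a)$ by Remark 2. □

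**Lemma 3** *If $A'=(Q',\Sigma,\delta',q_0',F')$ is consistent with $C$ and $|Q'|\le|Q|$, then $A'$ is isomorphic to $A(S,E,C)$.*

*Proof.* For $s\in S\cup S\Sigma$, put $p(s)=\delta'(q_0',s)$. This state determines $row(s)$, since $row(s)(e)$ is the correction of $\delta'(p(s),e)$. So $h(p(s))=row(s)$ defines a map from a subset of $Q'$ to $Q$, and it takes $p(S)$ onto $Q$. As $|Q'|\le|Q|$, we get that $p(S)=Q'$ and that $h$ is a bijection.

We have $h(q_0')=row(\lambda)=q_0$. For $s\in S$, each of $p(s)$ and $row(s)$ is final exactly when $C(s)=\lambda$. Finally, for $s\in S$ and $a\in\Sigma$,

$$h(\delta'(p(s),a))=h(p(s\cdot a))=row(s\cdot a)=\delta(h(p(s)),a).\qquad\square$$

*Proof of Theorem 1.* Let $s\in S\cup S\Sigma$, $e\in E$ and $t\preceq C(s\cdot e)$. By (2), Lemma 2 and Remark 1,

$$t\text{ is accepted from }\delta(q_0,s\cdot e)\iff s\cdot e\cdot t\in L\iff t=C(s\cdot e).$$

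This is (1), so $A(S,E,C)$ is consistent with $C$. The second assertion is Lemma 3. □

### 3.2. The Learner LCA

LCA starts with $S=E=\{\lambda\}$ and fills every new table entry by a CQ. It repeats two steps.

1. Make the following *repairs* until the table is closed and consistent. If $row(s\cdot a)\notin rows(S)$ for some $s\in S$ and $a\in\Sigma$, add $s\cdot a$ to $S$. If $s_1,s_2\in S$ have equal rows but $C(s_1\cdot a\cdot e)\ne C(s_2\cdot a\cdot e)$ for some $a\in\Sigma$ and $e\in E$, add $a\cdot e$ to $E$.
2. Submit $A(S,E,C)$ in an EQ. On YES, output it and stop. Otherwise add the counterexample and all its prefixes to $S$.

These steps keep $S$ prefix-closed and $E$ suffix-closed.

**Corollary 4** *Let $L$ be regular, with a minimal complete DFA of $n$ states. Let $k=|\Sigma|$, and let $m$ bound the lengths of the counterexamples. Then LCA outputs this DFA, up to isomorphism, in time polynomial in $n$, $m$ and $k$. It asks at most $n$ EQs and at most $(k+1)(n+m(n-1))n$ CQs.*

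*Proof. Termination.* The number $|rows(S)|$ starts at 1 and never decreases. It never exceeds $n$, because strings leading to the same state of the target DFA have equal rows. Each repair increases it, either by adding a new row or by separating $s_1$ from $s_2$. So there are at most $n-1$ repairs.

Suppose a conjecture $A$ receives a counterexample $w$. By Theorem 1, the next conjecture $A'$ is consistent with a table containing both the old entries and $C(w)$. Thus $A'$ classifies $w$ correctly and is inequivalent to $A$. By Theorem 1 for the old table, $A'$ has more states than $A$. So there are at most $n$ conjectures.

*Correctness.* The last conjecture is complete, accepts $L$ and has at most $n$ states. It is therefore the minimal complete DFA.

*Time analysis.* The bounds above give $|E|\le n$ and $|S|\le n+m(n-1)$. The table has at most $(k+1)|S||E|$ entries, which gives the bound on CQs. All strings in $S$ and $E$ have length less than $m+n$.

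Each entry other than $\varphi$ has length less than $n$. Otherwise we could write $C(w)=xyz$ with $y\ne\lambda$, where $wx$ and $wxy$ lead to the same state of the target DFA. Then $wxz,\,wxyyz\in L$, so $xyz\preceq xz$ and $xyz\preceq xyyz$. Cancelling common prefixes gives $yz\preceq z\preceq yz$, which contradicts $y\neq\lambda$.

Hence the table has polynomial size, and each of the fewer than $2n$ repairs and conjectures takes polynomial time. □

## 4. Running Example and Comparative Results

We use the language $L=(0+110)^+$ from [2], with $0\prec1$. Table 1 is closed and consistent.

Table 1: $S=\{\lambda,0,1,10\}$, $E=\{\lambda\}$

| $s$ | $\lambda$ | 0 | 1 | 10 | 00 | 01 | 11 | 100 | 101 |
|---|---|---|---|---|---|---|---|---|---|
| $C(s)$ | 0 | $\lambda$ | 10 | $\varphi$ | $\lambda$ | 10 | 0 | $\varphi$ | $\varphi$ |

Write $s|t$ for the triple $(s,\lambda,t)$. Let $\sim$ denote passing to a string of $S$ with the same row, and let $\to$ denote moving a letter. For $s=01$, the induction of Lemma 2 treats the correction $10$ and the smaller string $01$ in the same way:

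$$01|10\ \sim\ 1|10\ \to\ 11|0\ \sim\ \lambda|0\ \to\ 0|\lambda,$$

$$01|01\ \sim\ 1|01\ \to\ 10|1\ \to\ 101|\lambda\ \sim\ 10|\lambda.$$

The words on the first line are all in $L$, and the line ends in a final state. Those on the second line are all outside $L$, and it ends in a nonfinal state.

The hypothesis $t\preceq C(s\cdot e)$ is what makes $\sim$ preserve membership. For instance, $110\succ C(11)$, and passing from $11|110$ to $\lambda|110$ would turn $11110\notin L$ into $110\in L$.

Table 2 compares our argument with that of [2], the only earlier proof of the theorem that we have been able to examine. The full texts of [3, 7, 9] were not available to us.

Table 2: The steps of the two proofs

| Task | Proof in [2] | Present proof |
|---|---|---|
| Reading an experiment $e$ | An induction on its length | Lemma 2 |
| The entry $\varphi$ | A description of the dead states | The same induction |
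| The entry $\lambda$ | A separate case | The same induction |
| The correction is accepted | A forward pass along a chain of representatives | The same induction |
| No smaller string is accepted | A backward pass, by contradiction at each step | The same induction |
| Uniqueness | A relation, shown injective in two cases, then counting | One map, then counting |

Theorem 1 does not follow merely from treating the teacher's answers as state labels in $L^*$. Consider the prefix queries of [4], which tell only whether a string is a member, a nonmember that can be completed, or neither. For $L=\{aa\}$ over $\Sigma=\{a\}$, the table with $S=E=\{\lambda\}$ is then closed and consistent. Its only state is labelled as completable, yet nothing is accepted from it. Some property specific to corrections is therefore needed, and Remarks 1 and 2 supply it.

## 5. Concluding Remarks

A correction settles the membership of every continuation up to itself (Remark 1), and this bound on continuations survives the reading of a letter (Remark 2). These two facts let Angluin's induction run past the end of an experiment and through the correction.

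The proof of Theorem 1 uses neither the regularity of $L$ nor any well-foundedness of the order. It needs only that the table entries exist. The experiments in [2] and the informal estimate of the savings over $L^*$ given there are separate from the theorem, and we make no claim about them. It would be interesting to see whether the same induction statement works for corrections of trees [9].

## Annex, Proofs of Remarks

*Proof of Remark 1.* By the definition of $C$, we have $w\cdot t\in L$ when $t=C(w)$, and $w\cdot t\notin L$ when $t\prec C(w)$. □

*Proof of Remark 2.* Otherwise $u=C(w\cdot a)$ is a string with $u\prec t$. Then $w\cdot a\cdot u\in L$ and $a\cdot u\prec a\cdot t\preceq C(w)$, contrary to the definition of $C(w)$. □
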